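# Granger Causality Meets the Relative Gain Array: Learning the Dynamic Links of Networks with Strictly Causal Loop Gains

Claude

*Autonomous unpublished manuscript*

**Abstract—** Separation tests recover the skeleton of a faithful linear dynamic network when each loop contains a strictly causal link. If the nodes carry vector signals, the gain around a loop can be strictly causal although none of its links is. We ask whether this weaker property suffices. The separation tests fail under it, but another statistic succeeds: the block traces of a projector built from the one-step-ahead predictor. Call a link dynamic if it is not a constant gain once the noise of its target is whitened. We prove that, with strictly causal loop gains and generic parameters, the spectrum determines the dynamic links and their directions. If the whitened filters leaving a node have linearly independent delayed parts, a closed formula gives its dynamic links with no search and no faithfulness assumption. Both conclusions become false if the network is only assumed free of algebraic loops.

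## I. Introduction

Many interconnected systems can be observed but not probed, so their structure has to be inferred from the fluctuations of their signals. When every link is strictly causal, Granger causality [2] does this exactly [3]. Links with direct feedthrough make the task harder, and without further assumptions impossible [4].

Dimovska and Materassi [1], [5] combined Granger causality with the PC algorithm [6]. Their Mixed Delay (MD) algorithm needs only one strictly causal link per loop. In return it searches over conditioning sets and assumes faithfulness. Later methods search over contemporaneous conditioning sets [7] or over orderings [8]. Other guarantees require triangle-free graphs [4], non-Gaussian noise [9], or an ordering of the feedthroughs fixed in advance [10].

The networks of [1] have vector nodes, and this raises a question that has no scalar counterpart. A product of scalars vanishes only if a factor does, but a product of nonzero matrices can vanish. *Must the delay sit in one link, or is it enough that the loop as a whole is delayed?* For instance, take a scalar network whose loops have total delay at least $d$, and record each signal in frames of $d$ samples. Every loop gain of the framed network is strictly causal, but a link is so only if its own delay is at least $d$. Grouping variables is known to create cycles [11], and we know of no reconstruction result based on vanishing loop gains.

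We show that a delayed loop is enough for all dynamic links, provided the parameters are generic. The tool is a trace identity. Under an explicit independence condition on the filters, the same identity replaces the exponential search by a formula, which appears to be new for scalar nodes too. All results assume that the spectrum is known exactly.

Several ingredients have precedents. The identity extends the fact that a triangular plant has identity relative gain array [12], [13], and diagonals of projectors are the participation factors of modal analysis [14]. Subspaces of Granger-causal influence are studied in [15]. Distinguishing sources by their dynamics is the principle of second-order source separation [16]. Lemma B.1 adapts a Jacobian argument from [17].

Section II fixes the model, and Section III shows why separation tests fail. Section IV states the results and their limits, and Section V works out two examples. Proofs are in the Appendix.

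## II. Background Notions

### A. Linear Dynamic Influence Models

Node $j$ carries a signal $y_j$ of dimension $d_j$, and $N=\sum_j d_j$. Subscripts of matrices denote node blocks. For a set $J$ of nodes, $\mathbb R^J\subseteq\mathbb R^N$ consists of the vectors supported on the blocks in $J$. A causal transfer matrix is written $F=\sum_{t\ge0}F[t]z^{-t}$, and it is strictly causal if $F[0]=0$.

**Definition 1 (LDIM [1]):** A Linear Dynamic Influence Model is a system $y=H(z)y+e$ such that:

- $H$ is real-rational, causal and stable, and $I-H$ has a causal stable inverse;
- the noises $e_j$ are zero-mean, stationary and mutually uncorrelated, with rational spectra that are bounded and positive definite on the unit circle.

For $i\neq j$, the link $i\to j$ is present if $H_{ji}\neq0$. The skeleton is the graph of links with directions ignored. We write
$$X=H[0],\qquad M=(I-X)^{-1}.$$

**Definition 2 (Strictly causal loop gains):** An LDIM has strictly causal loop gains if
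$$X_{i_1i_m}\cdots X_{i_3i_2}X_{i_2i_1}=0\tag{1}$$
for all $m\ge1$ and all distinct nodes $i_1,\dots,i_m$. For $m=1$ this means $X_{ii}=0$.

Thus a loop has no feedthrough, wherever it is opened. One strictly causal link per loop implies (1), and the two conditions agree for scalar nodes.

### B. Whitening and prediction

A process with a bounded, positive definite rational spectrum has a unique whitening filter that is causal, stable, stably invertible and has identity feedthrough. Its output is the one-step prediction error [18].

Let $L_j$ be this filter for $e_j$, and let $D_j$ be the covariance of $L_je_j$. Put
$$D=\operatorname{diag}(D_j),\qquad B=\operatorname{diag}(L_j)(I-H).$$
Then $MB$ is the whitening filter of $y$. The predictor $\hat y=\sum_{t\ge1}A[t]z^{-t}y$ and its error covariance $\Sigma$ therefore satisfy
$$A[t]=-MB[t],\qquad \Sigma=MDM^T.\tag{2}$$
Both are determined by the spectrum of $y$.

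**Definition 3 (Dynamic links):** Let $\mathcal R_{ji}$ be the real span of the rows of $B_{ji}(z)-B_{ji}[0]$, and let $J_i=\{j:\mathcal R_{ji}\ne0\}$. A link $i\to j$ is dynamic if $j\in J_i$.

Every strictly causal link is dynamic. If $e_j$ is white, the only links into $j$ that are not dynamic are constant gains. The set $J_i$ may contain $i$ itself.

## III. The Problem of Reconstructing a Network

**Reconstruction Problem:** Given the spectrum of an LDIM with strictly causal loop gains, find its links.

Two special cases are known.

**Proposition 3.1 (Granger causality [3]):** If $X=0$, the link $i\to j$ is present exactly when $A_{ji}[t]\neq0$ for some $t$.

**Proposition 3.2 (MD algorithm [1]):** If every loop has a strictly causal link and the LDIM is faithful, the MD algorithm returns its skeleton.

To discard a link $i\to j$, the MD algorithm must find a set of other signals, each taken with or without its present value, that makes the past of $y_i$ useless for estimating $y_j$. Faithfulness excludes accidental separations. Under (1), a separating set need not exist.

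**Example 3.3:** Let $y_0,\nu_1,\dots,\nu_4$ be uncorrelated scalar white noises of unit variance, and put $w=z^{-1}y_0$. Define $y_1=(p_1,q_1)$ and $y_2=(p_2,q_2)$ by
$$p_1=w+\nu_1,\qquad q_1=p_2+w+\nu_3,\qquad p_2=\nu_2,\qquad q_2=p_1+\nu_4 .$$
Here $X_{12}=X_{21}=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, so (1) holds. Nodes 0 and 2 are not adjacent.

Since $(w,y_1,y_2)$ is white, an estimate of $y_2(t)$ that uses the past of $y_0$ depends only on whether $y_1(t)$ is also used. Without $y_1(t)$, the estimate of $q_2$ is $w$. With it, the estimate of $p_2$ is $(q_1-w)/2$. Both involve $y_0$, so Granger causality, the PC algorithm and the MD algorithm all keep a false link. The failure persists under small changes of the nonzero coefficients.

## IV. Main Results

We use the directions in which a signal moves the prediction.

**Definition 4 (Block traces):** Let $U_i\subseteq\mathbb R^N$ be spanned by the columns of the blocks $A_{\cdot i}[t]$, $t\ge1$. For a subspace $U$ with basis matrix $G$, set
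$$P(U)=G(G^T\Sigma^{-1}G)^{-1}G^T\Sigma^{-1},\qquad \tau_j(U)=\operatorname{tr}P(U)_{jj},$$
with $P(0)=0$.

The matrix $P(U)$ is the orthogonal projector onto $U$ for the inner product defined by $\Sigma^{-1}$. We write $U^\perp$ for the corresponding complement.

Let $\Sigma^{(i)}$ be the error covariance when all of $y(t)$ is predicted without the past of $y_i$. Appendix A shows that
$$U_i=\operatorname{range}(\Sigma^{(i)}-\Sigma).\tag{3}$$

### A. A formula without search

**Definition 5 (Diversity):** Node $i$ is *diverse* if the sum $\sum_j\mathcal R_{ji}$ is direct. It is *weakly diverse* if the nodes can be partitioned into groups such that:

- no chain of links with nonzero feedthrough leads from a node to another node of its group;
- the spaces $\sum_{j\in J}\mathcal R_{ji}$, one for each group $J$, have a direct sum.

A diverse node is weakly diverse, with singleton groups.

**Theorem 4.1 (Trace formula):** Consider an LDIM with strictly causal loop gains and a weakly diverse node $i$. Then $\tau_j(U_i)>0$ for $j\in J_i$, and $\tau_j(U_i)=0$ otherwise. If $i$ is diverse, then
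$$\tau_j(U_i)=\dim\mathcal R_{ji}\quad\text{for every }j.$$

*Proof:* See Appendix A. ■

**Trace Algorithm** (dynamic links leaving node $i$)

1. Compute $\Sigma$ and $\Sigma^{(i)}$.
2. Form the projector $P$ onto the range of $\Sigma^{(i)}-\Sigma$.
3. Report $i\to j$ for each $j\ne i$ with $\operatorname{tr}P_{jj}\neq0$.

Steps 2 and 3 take $O(N^3)$ arithmetic operations, whatever the degrees of the graph. For scalar nodes and diverse $i$, the diagonal of $P$ is exactly the indicator vector of $J_i$.

If $X=0$, every node is weakly diverse with a single group, so Theorem 4.1 covers every network of Proposition 3.1. In general, node $i$ is diverse whenever no two of the blocks $B_{ji}$ share a pole, because a nonzero strictly causal rational function has a pole. It is also diverse if these blocks use disjoint sets of positive lags.

Diversity is a real restriction in models with few lags. For example, node 2 in the numerical example of [1] is not weakly diverse. The next result does without it.

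### B. Generic networks

**Definition 6 (Structure):** A structure is a family of models specified as follows.

- $X$ ranges over an irreducible real algebraic set $Z$ of matrices satisfying (1). The set $Z$ is invariant under multiplication of any one block by a scalar.
- The covariances $D_j$ are free.
- Each of $H_{ji}-X_{ji}$ and $L_j-I$ is either zero or *free*. A free one has the form $C\,\Psi(z;\eta)$, with its own unconstrained matrix $C$ and parameter vector $\eta$.
- Each $\Psi$ is rational and strictly causal, and its coefficients $\Psi[t]$ are polynomials in $\eta$ over $\mathbb Q$. No nonzero constant vector is annihilated by $\Psi$ for all $\eta$.

A network of the structure is a parameter value that defines an LDIM with whitening filters $L_j$.

Stacking matrices $z^{-t}I$ in $\Psi$ prescribes a finite set of lags. Taking $\Psi=(zI-F)^{-1}G$, with $F$ and $G$ free, prescribes a state dimension. For $Z$ one can take all matrices supported on an acyclic graph, as in [1], or any irreducible component of the solutions of (1) with prescribed zero blocks and rank bounds.

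Fix a countable list of structures on the given nodes. Let $\mathbb K_0\subset\mathbb R$ be a countable field over which the ideals of their sets $Z$ are defined. Count $\dim Z$ parameters for $X$, and call a network *generic* if the transcendence degree of its parameters over $\mathbb K_0$ equals their number. The other networks lie in countably many proper algebraic subsets, so they form a null set in each structure.

Let $\mathbb K$ be the field of real numbers algebraic over $\mathbb K_0(\Sigma)$. Define
$$\widehat U_i=\{x\in\mathbb R^N: v^Tx=0\text{ for all }v\in\mathbb K^N\text{ with }v^TU_i=0\}.$$
This subspace depends only on the spectrum.

**Theorem 4.2 (Generic identifiability):** The following hold for a generic network.

1. $\tau_j(\widehat U_i)=d_j$ for $j\in J_i$, and $\tau_j(\widehat U_i)=0$ otherwise. Hence two generic networks with the same spectrum have the same dynamic links, even if their structures differ.
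2. Every link is dynamic, except for constant gains into nodes with white noise.
3. Suppose its structure prescribes white noises and finite sets of lags. Then any network with the same spectrum, from a structure with no more parameters, is also generic.

*Proof:* See Appendix B. ■

In particular, the whole directed graph is generically determined when all noises are colored, or when every link has a delayed term. Unlike Theorem 4.1, this result gives no efficient algorithm. Part 3 does give a selection rule in its setting: a fitting structure with the fewest parameters has the correct dynamic links.

The remaining links can often be recovered too.

**Theorem 4.3 (Recovery of the feedthroughs):** Assume (1). Suppose either that all nodes are diverse and $W_i=U_i$, or that the network is generic and $W_i=\widehat U_i$. Put $\rho_{ji}=\tau_j(W_i)$. Fix $j$, and suppose that for each $l\ne j$ some $i$ has $(\rho_{ji},\rho_{li})$ equal to $(d_j,0)$ or $(0,d_l)$. Let
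$$E_j=\bigcap_{i:\,\rho_{ji}=d_j}W_i\ \cap\bigcap_{i:\,\rho_{ji}=0}W_i^\perp .$$
Then block row $j$ of $P(E_j)$ equals block row $j$ of $I-X$. All links into $j$ are therefore determined.

*Proof:* See Appendix C. ■

For generic networks, or for diverse scalar ones, the condition says that no other node belongs to exactly the same sets $J_i$ as $j$.

### C. Limits of the hypotheses

Call an LDIM *free of algebraic loops* if $X$ becomes strictly triangular after changing coordinates within nodes and reordering the scalar components. This is the obvious alternative to (1), but it does not suffice.

**Proposition 4.4 (Absence of algebraic loops is not enough):** Let $y_0$ be scalar and white, let $d_1=d_2=2$, and let
$$(y_1,y_2)=g\,z^{-1}y_0+\xi,$$
where $\xi$ is white, has covariance $S$ and is uncorrelated with $y_0$. For a nonempty open set of pairs $(g,S)$, this process is the output of two LDIMs that are free of algebraic loops and whose nodes are all diverse. The only link at node 0 is $0\to1$ in the first and $0\to2$ in the second. For almost all such processes, both LDIMs are generic in structures that omit requirement (1).

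The next two statements show that the hypotheses of the formula are needed.

**Proposition 4.5 (Necessity of the loop condition):** Let $X$ have zero diagonal blocks and violate (1). Rescaling its blocks and adding a node 0 with a single child $k$ gives an LDIM whose nodes are all diverse, but in which $\tau_j(U_0)\ne0$ for some $j\neq k$.

**Proposition 4.6 (Dependent filters):** Let $h_1,\dots,h_m$ be nonzero, stable, strictly causal scalar filters that are linearly dependent. There is an acyclic scalar LDIM with $H_{j0}=h_j$ whose spectrum also belongs to an acyclic LDIM in which all nodes are diverse and node 0 has fewer children.

*Proofs:* See Appendix D. ■

## V. Numerical Examples

In both examples node 0 contributes a separate block to $\Sigma$ and nothing to $U_0$, so we omit its coordinate.

In Example 3.3, order the components as $(p_1,q_1,p_2,q_2)$. The space $U_0$ is spanned by $g=(1,1,0,1)^T$, and $\Sigma^{-1}g=(1,1,-1,0)^T$. The diagonal of $P(U_0)$ is thus $(\tfrac12,\tfrac12,0,0)$. We get $\tau_1=1$ and $\tau_2=0$, and the false link disappears.

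Next consider a scalar network with unit white noises:
$$
\begin{aligned}
y_0(t)&=0.4\,y_3(t-1)+e_0(t), & y_1(t)&=y_0(t-1)+e_1(t),\\
y_2(t)&=y_1(t)+e_2(t), & y_3(t)&=y_2(t)+y_0(t-2)+e_3(t).
\end{aligned}
$$
The past of $y_0$ helps to estimate $y_2$ both when no present values are used and when all are. The space $U_0$ is spanned by $(1,1,1)^T$ and $(0,0,1)^T$, and
$$
\Sigma=\begin{pmatrix}1&1&1\\1&2&2\\1&2&3\end{pmatrix},\qquad
P(U_0)=\begin{pmatrix}1&0&0\\1&0&0\\1&-1&1\end{pmatrix}.
$$
The diagonal identifies nodes 1 and 3 as the children of node 0, although no separating set was found.

## VI. Conclusions

For recovering the dynamic links of a generic network, the delay of a loop need not belong to any one link. Strictly causal loop gains suffice, whereas the absence of algebraic loops does not. At a weakly diverse node, the outgoing dynamic links can be read from two prediction error covariances.

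One identifiability question is left open. It concerns constant gains into a white-noise node that fails the condition of Theorem 4.3. Under the stronger loop hypothesis of [1] and faithfulness, the MD algorithm finds these adjacencies. We do not know whether they are generically determined under (1).

## Appendix

### A. Proof of Theorem 4.1

A walk that repeats a node contains a simple loop as a consecutive part. By (1), the product of the blocks of $X$ along such a walk is zero. Hence $M=I+X+\dots+X^{n-1}$, where $n$ is the number of nodes, and
$$M_{jj}=I,\qquad (I-X)_{kj}M_{jk}=\delta_{jk}I.\tag{4}$$

**Lemma A.1:** Assume (1). Partition the nodes so that no chain of nonzero blocks of $X$ leads from a node to another node of its group. Let $V$ be a subspace with $V=\bigoplus_J(V\cap\mathbb R^J)$, where $J$ runs over the groups. Then $\tau_j(MV)\ge0$, with equality exactly when block $j$ of every vector of $V$ is zero. If $\{j\}$ is a group, then $\tau_j(MV)=\dim(V\cap\mathbb R^{\{j\}})$.

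*Proof:* Let $Q$ be the orthogonal projector onto $V$ for the inner product $D^{-1}$. By (2), $M$ is an isometry from this inner product to $\Sigma^{-1}$, so $P(MV)=MQM^{-1}$. Therefore
$$\tau_j(MV)=\sum_{k,l}\operatorname{tr}\big(Q_{kl}\,(I-X)_{lj}M_{jk}\big).$$

If $k$ and $l$ lie in different groups, then $Q_{kl}=0$, because $D$ is block diagonal and $V$ splits over the groups. If they are distinct nodes of one group, then $(I-X)_{lj}M_{jk}$ is a signed sum of products along walks from $k$ to $l$, and so vanishes. The terms with $k=l$ are given by (4). Thus $\tau_j(MV)=\operatorname{tr}Q_{jj}$.

The matrix $D^{-1/2}QD^{1/2}$ has the same block traces as $Q$ and is the Euclidean orthogonal projector onto $D^{-1/2}V$. Its $j$th block trace is the sum of the squared norms of the $j$th blocks of an orthonormal basis of that space. All three claims follow. ■

*Proof of the theorem:* Let $V$ be the column space of $[B_{\cdot i}[1]\ \ B_{\cdot i}[2]\ \cdots]$. By (2), $U_i=MV$. Let $\pi_J$ be the coordinate projection onto $\mathbb R^J$. Since row rank equals column rank,
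$$\dim V=\dim\sum_j\mathcal R_{ji},\qquad \dim\pi_JV=\dim\sum_{j\in J}\mathcal R_{ji}.$$
By weak diversity, the two sides of the inclusion $V\subseteq\bigoplus_J\pi_JV$ have equal dimension, so they coincide. Lemma A.1 now gives the result, since $\dim\pi_{\{j\}}V=\dim\mathcal R_{ji}$. ■

*Proof of (3):* The matrix $\Sigma^{(i)}-\Sigma$ is the covariance of the difference of the two predictions. So $v$ lies in its kernel exactly when $v^T\hat y(t)$ belongs to the closed span of the past of the other signals. The spectrum is bounded above and below, so square-summable expansions in the samples of $y$ exist and are unique in these spans. The condition therefore says that $v^TA_{\cdot i}[t]=0$ for all $t$. ■

### B. Proof of Theorem 4.2

We use two standard facts. The nonsingular points of an irreducible real algebraic set form a nonempty Zariski-open subset, which is a manifold of the same dimension [19]. Also, a polynomial over $\mathbb K_0$ that vanishes at a generic point vanishes on the whole set.

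**Lemma B.1:** In a generic network, the entries of $X$ and $D$ belong to $\mathbb K$.

*Proof:* Let $\mathcal D$ be the space of symmetric block diagonal matrices, and let $m=\dim(Z\times\mathcal D)$. On $Z\times\mathcal D$, the map $\sigma(X,D)=MDM^T$ is polynomial with integer coefficients.

It suffices to find a nonsingular point where the differential of $\sigma$ is injective. Indeed, some $m$ entries of $\sigma$ then cover an open subset of $\mathbb R^m$, so their values at a generic point are algebraically independent over $\mathbb K_0$. The fields $\mathbb K_0(\Sigma)\subseteq\mathbb K_0(X,D)$ then have the same transcendence degree.

Choose a nonsingular point $Y\in Z$ at which every block has its maximal rank on $Z$. Multiplying blocks by nonzero scalars preserves both properties. We may therefore assume that $Y_{ij}$ and $Y_{ji}$ share no nonzero singular value, for all $i\ne j$.

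The tangent space $T$ of $Z$ at $sY$ is the same for every $s>0$. As $s\to0$, the differential of $\sigma$ at $(sY,I)$ tends to the map
$$T\times\mathcal D\ni(\dot Y,\dot D)\longmapsto\dot D+\dot Y+\dot Y^T .$$
We show that this limit is injective, which gives injectivity for small $s$.

Suppose the image is zero. The diagonal blocks give $\dot D=0$. Fix $i\ne j$, and put $E=Y_{ij}$, $F=Y_{ji}$ and $W=\dot Y_{ij}$, so that $\dot Y_{ji}=-W^T$. Differentiating $EF=0$ and $FE=0$ yields
$$WF=EW^T,\qquad W^TE=FW.$$
Consequently
$$(E^TE)W^T=W^T(F^TF),\qquad (EE^T)W=W(FF^T).$$
In each identity, the two symmetric matrices in parentheses share no nonzero eigenvalue, so both sides vanish. Hence $WE^T=0$ and $E^TW=0$.

The rank of block $(i,j)$ is locally constant on $Z$, so $W$ maps $\ker E$ into the range of $E$. Since $E^TW=0$, it follows that $W$ vanishes on $\ker E$. Since $WE^T=0$, it also vanishes on the orthogonal complement. Thus $W=0$, and $\dot Y=0$. ■

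*Proof of parts 1 and 2:* The field $\mathbb K$ is algebraic over $\mathbb K_0(X,D)$. By genericity, all the parameters $C$ and $\eta$ are therefore algebraically independent over $\mathbb K$.

Let $J$ be the set of nodes $j$ for which at least one of the following holds:

- $H_{ji}-X_{ji}$ is free;
- $L_j-I$ is free and $(I-X)_{ji}\neq0$.

For $j\notin J$, the block $B_{ji}$ is constant.

Let $v\in\mathbb K^N$ satisfy $v^TB_{\cdot i}[t]=0$ for all $t\geq1$. By Lemma B.1 these are polynomial relations over $\mathbb K$ in the parameters $C,\eta$, so they hold identically. Take $j\in J$, and set every matrix $C$ to zero except one responsible for $j\in J$. We obtain
$$v_j^TC\,\Psi=0\qquad\text{or}\qquad v_j^TC\,\Psi\,(I-X)_{ji}=0$$
for all $C$ and $\eta$. By Definition 6, the factor to the right of $C$ is not identically zero. Hence $v_j=0$.

The vectors of $\mathbb K^N$ that annihilate all the $B_{\cdot i}[t]$ are thus exactly those vanishing on $J$. In particular $J=J_i$, which proves part 2. Since $M$ and $M^{-1}$ have entries in $\mathbb K$, (2) gives
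$$\widehat U_i=M\mathbb R^{J_i}.$$
Part 1 follows from Lemma A.1 with singleton groups.

*Proof of part 3:* Let $\theta$ and $\theta'$ be the two parameter vectors. In the first network $H[t]=(I-X)A[t]$ for $t\ge1$. By Lemma B.1, $\theta$ is therefore algebraic over the field generated over $\mathbb K_0$ by $\Sigma$ and the $A[t]$. That field is contained in $\mathbb K_0(\theta')$. So the transcendence degree of $\theta'$ is at least the number of parameters of the first structure, hence at least that of its own. Thus $\theta'$ is generic. ■

### C. Proof of Theorem 4.3

In both cases, the preceding proofs give $W_i=M\bigoplus_lV_{li}$, with $V_{li}\subseteq\mathbb R^{\{l\}}$ of dimension $\rho_{li}$. The space $W_i^\perp$ has the same form, with each $V_{li}$ replaced by its complement in $\mathbb R^{\{l\}}$ for the inner product $D_l^{-1}$.

The intersection defining $E_j$ can therefore be taken block by block. It retains all of block $j$ and, by hypothesis, nothing of any other block. Hence $E_j=M\mathbb R^{\{j\}}$ and
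$$P(E_j)=M_{\cdot j}(I-X)_{j\cdot}.$$
By (4), its block row $j$ is $(I-X)_{j\cdot}$. Finally, a link $i\to j$ is present exactly when $j\in J_i$ or $X_{ji}\ne0$. ■

### D. Proofs of Propositions 4.4–4.6

*Proof of Proposition 4.4:* Write $(y_1,y_2)=(p_1,q_1,p_2,q_2)$ and $w=z^{-1}y_0$. We work near the point
$$g=(0,1,0,1)^T,\qquad \xi=\big(\nu_1,\ \tfrac52\nu_2+\nu_3,\ \nu_2,\ \tfrac52\nu_1+\nu_4\big),$$
where the $\nu_m$ are uncorrelated unit white noises. For real $\alpha$, put
$$x_1=p_2-(g_3/g_4)q_2,\qquad x_2=\alpha p_1+q_1,\qquad x_3=q_2,\qquad x_4=p_1.$$
Then $(x_1,x_3)$ are coordinates for node 2, and $(x_2,x_4)$ are coordinates for node 1. Regress each $x_m$ on $w,x_1,\dots,x_{m-1}$. The residuals are white, mutually uncorrelated and uncorrelated with $y_0$.

The coefficient of $w$ in the equation of $x_1$ is zero. At the base point, its coefficient in the equation of $x_3$ is
$$1-\frac{5\alpha}{2(1+\alpha^2)},$$
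which equals $1$ at $\alpha=0$ and $-1/4$ at $\alpha=1$. The sign change persists for nearby $(g,S)$, so we can choose $\alpha$ to make this coefficient zero.

Substitute the equation of $x_1$ into that of $x_3$, and the equation of $x_2$ into that of $x_4$. This removes the terms within nodes. The feedthrough remains strictly triangular, and noises of different nodes remain uncorrelated. In the resulting LDIM, $w$ does not enter node 2, so it enters node 1 because $g\ne0$. There is only one dynamic link, so all nodes are diverse.

The base point is invariant under exchanging nodes 1 and 2. The mirror construction therefore gives the second LDIM on a common neighborhood.

For the last claim, take as $Z$ the Zariski closure of the feedthrough matrices of this triangular form. It is irreducible and invariant under block scaling. It is described by the directions of $x_1$ and $x_2$ and four gains, so $\dim Z\le6$. With seven covariance parameters and two for the delayed link, each structure has at most 15 parameters. Both LDIMs are thus generic whenever the 15 numbers in $g$, $S$ and $\operatorname{var}y_0$ are algebraically independent over $\mathbb K_0$. ■

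*Proof of Proposition 4.5:* Let (1) fail for a loop starting at $k$, and multiply each block $X_{ji}$ by a small $s_{ji}>0$. In the power series of $M_{kk}$, the monomial formed by the variables of this loop has the loop product as its coefficient. Hence $M_{kk}\neq I$ for suitable $s$.

Choose $u$ with $M_{kk}u\ne u$. As $D_k$ varies, $D_k^{-1}u$ fills an open set, so we can arrange that $u^TD_k^{-1}(M_{kk}u-u)\ne0$. Use constant links and white noises, and add a scalar source with $H_{k0}=uz^{-1}$. All nodes are diverse. The identity $P(MV)=MQM^{-1}$ from Lemma A.1 does not use (1), and it gives
$$\tau_k(U_0)=\frac{u^TD_k^{-1}M_{kk}u}{u^TD_k^{-1}u}\neq1.$$
The block traces sum to $\dim U_0=1$, so another of them is nonzero. ■

*Proof of Proposition 4.6:* Number the filters so that $h_1,\dots,h_r$ is a basis of their span, and write $h_l=\sum_{j\le r}c_{lj}h_j$ for $l>r$. With white noises and $y_0=e_0$, set
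$$y_j=h_jy_0+e_j\quad(1\le j\le r),\qquad y_l=h_ly_0-\sum_{j=1}^{r}c_{lj}y_j+e_l\quad(l>r).$$
The vector $(y_{r+1},\dots,y_m,\ y_1-h_1y_0,\dots,y_r-h_ry_0)$ is white and uncorrelated with $y_0$. Regressing each entry on the earlier ones gives a second acyclic LDIM.

In it, node 0 drives only nodes $1,\dots,r$. Its filters are a unit triangular transform of $h_1,\dots,h_r$, so they are independent. All other links are constant and all noises are white, so every node is diverse. ■
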